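# Tight Bounds on Characteristic Sets for Simple Deterministic Grammars in 2-Normal Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** De la Higuera (1997) showed that simple deterministic grammars have no characteristic sets of polynomial size, using a grammar with $n$ nonterminals whose only string has length $2^n-1$. We determine how far this bound can be raised. Consider such grammars in 2-normal form over $k\ge2$ letters, with at most $n\ge13$ nonterminals and thickness at most $\tau<2^n$, and put $d=n+1-\log_2\tau$. In the worst case, the shortest string separating two of them has length $\Theta(\tau d)$, and optimal characteristic sets have total length $\Theta(kn\,\tau d\log(d+1))$. The lower bounds hold for every learner. The upper bounds concern the data only, not the running time. With no restriction on thickness the two quantities are $\Theta(2^n)$ and $\Theta(kn2^n)$. We also show that deterministic pushdown automata with two states need exponential characteristic sets even at thickness 4.

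**Keywords:** grammatical inference, characteristic sets, simple deterministic grammars, thickness

## 1. Introduction and related work

In Gold's (1978) model of identification from given data, each target has a characteristic set, and the learner must succeed on every correctly labelled sample containing it. De la Higuera (1997) related this model to the teaching model of Goldman & Mathias (1996). He proved that several classes have no characteristic sets of polynomial total length.

One of these is the class of simple deterministic grammars of Korenjak & Hopcroft (1966). The proof uses the rules $D_1\to a$ and $D_{i+1}\to aD_iD_i$, under which $D_n$ generates one string, of length $2^n-1$. Later authors therefore allowed the data to depend also on the *thickness* $\tau$, the largest length of a shortest string generated by a nonterminal (Wakatsuki & Tomita, 1993; Yoshinaka, 2008; Eyraud et al., 2016). Three questions arise. Is the doubling grammar the worst case? How much data is needed for a given size and thickness? Does thickness still control the data for more general deterministic grammars?

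Earlier work gives partial answers. Equivalence algorithms for simple grammars and normed processes rest on unique decomposition (Caucal, 1993; Hirshfeld et al., 1996). The best explicit bound on separating strings that we know is $O(n^2\tau)$, which follows from Jančar (2013). The prediction method of Barzdin & Freivalds (1972) gives characteristic sets with few strings, as ten Cate et al. (2026) recall. Here it gives $O(kn\log n)$ strings. These results place the optimal total length between $2^n-1$ and $O(kn^3\log n\cdot2^n)$.

For grammars in 2-normal form, with $d=n+1-\log_2\tau$, we prove the following.

- Inequivalent grammars are separated by a string of length $O(\tau d)$, and hence $O(2^n)$ (Theorem 1). So the length of the string in de la Higuera's example is optimal up to a constant factor.
- If running time is disregarded, characteristic sets of total length $O(kn\,\tau d\log(d+1))$ exist (Theorem 2).
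- Both bounds are attained for all $k\ge2$, $n\ge13$ and $1\le\tau<2^n$ (Theorem 3).
- Simple grammars are real-time deterministic pushdown automata with one state. With two states, no bound polynomial in size and thickness holds (Theorem 4).

Most of the work is in Theorem 1. A thick grammar must spend most of its nonterminals on doubling, and we show that those nonterminals cannot also be used to delay the discovery of a difference.

Several tools are borrowed. Refinement of congruences with unique decomposition is in the spirit of Hirshfeld et al. The count of non-doubling steps comes from addition chains (Knuth, 1997, §4.6.3). We use weighted majority (Littlestone & Warmuth, 1994) and learning from smallest counterexamples (see Birkendorf et al., 2000). Averaging over the edges of a cube is a standard lower bound for non-clashing teaching (Kirkpatrick et al., 2019).

Section 2 gives the definitions, Section 3 treats separating strings, and Section 4 treats characteristic sets. One counting argument is placed in the appendix.

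## 2. Definitions

The alphabet $\Sigma$ has $k$ letters and $\lambda$ is the empty string. Logarithms are to base 2. All implied constants are absolute.

A *simple deterministic grammar in 2-normal form*, or just a *grammar*, has a set $V$ of nonterminals, a start symbol $S$, and rules $X\to c\alpha$ with $c\in\Sigma$, $\alpha\in V^*$ and $|\alpha|\le2$. There is at most one rule for each pair $(X,c)$. Unproductive and unreachable nonterminals are deleted, and the empty language is treated separately.

For $\alpha\in V^*$ the language $L(\alpha)$ is prefix-free. The *norm* $\|\alpha\|$ is the length of its shortest strings, and is additive. The *thickness* is $\tau=\max_{X\in V}\|X\|$. With $n=|V|$ we have $\tau<2^n$. Put
$$d=n+1-\log\tau>1,\qquad \Lambda(G)=\tau d .$$
Since $\tau=2^{n+1-d}$, we have $\Lambda(G)\le2^{n+1}$.

If $u$ is a prefix of a string of $L(\alpha)$, let $\alpha/u$ be the string of nonterminals left by the leftmost derivation of $u$ from $\alpha$. The *excess* of a rule is
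$$e(X,c)=1+\|X/c\|-\|X\|\in[0,2\tau].$$
The *cost* of $u$ from $\alpha$ is $|u|+\|\alpha/u\|-\|\alpha\|$. It equals the sum of the excesses of the rules applied.

A string *separates* two grammars if exactly one of them generates it.

**Definition 1.** A *system of characteristic sets* for a class assigns to each $G$ a finite sample $T(G)$, labelled according to $L(G)$, such that any two inequivalent $G,G'$ are separated by a string of $T(G)\cup T(G')$. The *size* of a sample is the sum of the lengths of its strings.

This is de la Higuera's Definition 4 without the polynomial bound. The characteristic sets of any learner form such a system, since otherwise it would have to return both languages on $T(G)\cup T(G')$. Conversely, a system determines a learner if computation is disregarded: return a consistent $G$ whose set $T(G)$ is contained in the sample.

## 3. Separating strings

Fix grammars $G,G'$ with disjoint sets of nonterminals $V,V'$ and start symbols $S,S'$. Let $U=V\cup V'$, and let $t$ be the larger of the two thicknesses.

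For $r\ge1$ and $\alpha,\beta\in U^*$, write $\alpha\equiv_r\beta$ if $\|\alpha\|=\|\beta\|$ and $L(\alpha),L(\beta)$ contain the same strings of length less than $\|\alpha\|+r$. This is a congruence, and we call $r$ its *level*. The definition gives:

> (1) If $\alpha\equiv_r\beta$ and $u$ has cost $e<r$ from $\alpha$, then $u$ has cost $e$ from $\beta$, and $\alpha/u\equiv_{r-e}\beta/u$.

**Lemma 1.** *The monoid $M_r=U^*/{\equiv_r}$ is free.*

**Proof:** We first prove right cancellation. Let $\alpha\gamma\equiv_r\beta\gamma$. Suppose that a shortest string $u$ separating $\alpha$ and $\beta$ has $|u|<\|\alpha\|+r$, say with $u\in L(\alpha)$. Take a shortest $v\in L(\gamma)$. Then $uv\in L(\beta\gamma)$, so a proper prefix of $u$ lies in $L(\beta)$. By minimality that prefix also lies in $L(\alpha)$, which contradicts prefix-freeness.

Now let $\alpha\beta\equiv_r\gamma\delta$ with $\|\alpha\|\ge\|\gamma\|$, and take a shortest $u\in L(\gamma)$. By (1), $(\alpha/u)\beta\equiv_r\delta$. Cancelling $\beta$ gives $\alpha\equiv_r\gamma(\alpha/u)$. Thus $M_r$ is equidivisible. An equidivisible monoid with an additive norm in $\mathbb N$ that vanishes only at the identity is free (Levi, 1944). □

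Call the free generators of $M_r$ *primes*. Each is represented by a nonterminal. Let $F_r$ be the free group on the primes. The norm extends to $F_r$, and the natural map $M_{r+1}\to M_r$ extends to $F_{r+1}\to F_r$. An equation that holds at one level therefore holds at all lower levels.

Write $X\sim_rY$ if the nonterminals $X,Y$ begin with the same prime in $M_r$. The relation $\sim_{r+1}$ refines $\sim_r$. For each rule put
$$\theta_c(X)=(X/c)\,X^{-1},$$
which can be evaluated in any $F_r$.

**Lemma 2.** *If $X\sim_rY$ and $e(X,c)=e<r$, then $e(Y,c)=e$ and $\theta_c(X)=\theta_c(Y)$ in $F_{r-e}$.*

**Proof:** Write $X\equiv_rP\gamma$ and $Y\equiv_rP\delta$ with $P\in U$. By (1), the letter $c$ has excess $e$ at $P$ and at $Y$. Moreover $X/c\equiv_{r-e}(P/c)\gamma$ and $Y/c\equiv_{r-e}(P/c)\delta$. So both elements equal $\theta_c(P)$. □

Call $r$ *critical* if $\equiv_r$ and $\equiv_{r+1}$ differ.

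**Lemma 3.** *Let $r>2t$ be critical. There are $X\sim_rY$ and a letter $c$ with $e=e(X,c)\ge1$ such that $\theta_c(X)\ne\theta_c(Y)$ in $F_{r-e+1}$. Moreover $r-e$ is critical.*

**Proof:** Choose $\alpha\equiv_r\beta$ with $\alpha\not\equiv_{r+1}\beta$, of least norm. Their first symbols satisfy $X\sim_rY$. A string of length $\|\alpha\|+r$ separates them. Say it lies in $L(\alpha)$ and begins with $c$, and put $e=e(X,c)<r$.

Then $\alpha/c$ and $\beta/c$ are congruent at level $r-e$ but not at level $r-e+1$. If $e=0$ they have smaller norm than $\alpha$, so $e\ge1$. Hence in $F_{r-e+1}$ we have $\alpha=\beta$, while $\theta_c(X)\alpha=\alpha/c$ differs from $\theta_c(Y)\beta=\beta/c$. □

We shall descend through critical levels using Lemma 3, and must show that few steps of the descent are long. For this we examine the norms in the single grammar $G$, with parameters $n,\tau,d$.

Treat $\lambda$ as an extra symbol $X_0$, used to pad every right-hand side to two symbols. Give each symbol the *weight* $w(X)=\|X\|+1$. A rule $X\to cYZ$ then has excess $w(Y)+w(Z)-w(X)$. List the symbols as $X_0,\dots,X_n$, with weights $1=w_0<w_1\le\dots\le w_n$. Every nonterminal has a rule of excess 0, so each $w_i$ with $i\ge1$ is a sum of two earlier weights.

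Index $i$ is *doubling* if $w_i=2w_{i-1}$. The symbol $X_i$ is *regular* if $5\le i\le n-4$ and the indices $i-4,\dots,i+4$ are all doubling. For an integer $1\le g\le2\tau$, call a symbol *$g$-plain* if it is regular and has weight less than $g/8$. Put $d_g=n+2-\log g$, so that $d_g\ge d$.

**Lemma 4.** *Only $O(d)$ symbols are not regular, and only $O(d_g)$ are not $g$-plain. If $X_i$ is regular, $|j|\le3$ and $D=X_{i+j}$, then:*

(a) *$D$ is the only symbol with weight in $[w(D),2w(D))$;*

(b) *every rule of $D$ with excess 0 produces $X_{i+j-1}X_{i+j-1}$;*

(c) *if $w(Z)\ge w(D)$, then $Z/u$ begins with $D$ for some $u$ of cost 0.*

**Proof:** Put $\Phi_i=w_i+w_{i-1}$. Then $\Phi_1=3$ and $\Phi_i\le2\Phi_{i-1}$. At a non-doubling index we have $w_i\le w_{i-1}+w_{i-2}$, and so
$$\Phi_i\le2w_{i-1}+w_{i-2}\le\tfrac53\Phi_{i-1}.$$
With $f$ such indices, $\tau\le2^{n+1}(5/6)^f$, whence $f\le4d$. At most $9f+9$ symbols are not regular. Since $w_i\le2^i$, only $O(d_g)$ symbols have weight at least $g/8$.

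Parts (a) and (b) follow from the doubling of the neighbouring weights. For (c), apply a rule of excess 0 and bring the heavier child to the front, erasing a left sibling by a shortest string if necessary. The weight decreases, by a factor of at most 2. Repeating this reaches the interval in (a). □

Since $\sum_{g\le2\tau}d_g\le2\tau(d+2)$, we also have:

> (2) Suppose a list of integers in $[0,2\tau]$ has $O(d_g)$ entries $\ge g$ for every $1\le g\le2\tau$. Then its sum is $O(\Lambda(G))$.

**Lemma 5.** *For each $X\in V$ there is a string $u$ of cost $O(\Lambda(G))$ such that $S/u$ begins with $X$.*

**Proof:** Draw an edge of length $e(Y,c)$ from $Y$ to each nonterminal of $Y/c$. A path from $S$ to $X$ yields a suitable string whose cost is the length of the path. Take a simple path of least length.

The rule giving its first edge of length $\ge g$ produces a symbol of weight at least $g/2$. As in Lemma 4(c), every $g$-plain symbol is at distance 0 from that symbol. By minimality, no $g$-plain symbol occurs after the second edge of length $\ge g$. So there are $O(d_g)$ such edges, and (2) applies. □

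Call $(r,e)$ a *split of $G$* if $r>4t$, $e\ge1$, and there are $X\sim_rY$, **both in $V$**, and a letter $c$ with $e(X,c)=e$ such that $\theta_c(X)\ne\theta_c(Y)$ in $F_{r-e+1}$.

**Proposition 1.** *For each $1\le g\le2\tau$ there is a set of $O(d_g)$ integers that contains $r$ or $r-e$ for every split $(r,e)$ of $G$ with $e\ge g$.*

The proof is in the appendix.

**Theorem 1.** *There is a constant $\kappa\ge1$ such that any two inequivalent simple deterministic grammars $G,G'$ in 2-normal form are separated by a string of length at most $\kappa(\Lambda(G)+\Lambda(G'))$.*

**Proof:** If $S\not\equiv_1S'$, a string of length at most $t$ separates them. Otherwise let $R$ be the largest level with $S\equiv_RS'$. A string of length $\|S\|+R$ separates the grammars, so it suffices to bound $R$.

The level $r_0=R$ is critical. While $r_j>4t$, apply Lemma 3 to obtain $e_j\ge1$ and the critical level $r_{j+1}=r_j-e_j$. Then $R\le4t+\sum_je_j$.

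Let $h=O(\Lambda(G'))$ be an integer bounding the costs in Lemma 5 for $G'$. The steps with $r_j\ge R-h$ contribute at most $h+2t$ to the sum.

Consider a step with $r_j<R-h$. For $X\in V'$, take $u$ of cost at most $h$ with $S'/u=X\delta$. By (1), $S/u\equiv_{R-h}X\delta$. So $X\sim_{r_j+1}\tilde X$ for some $\tilde X\in V$. By Lemma 2 we may replace each of the two nonterminals supplied by Lemma 3 with one from $V$, without changing its value of $\theta_c$ in $F_{r_j-e_j+1}$. Hence $(r_j,e_j)$ is a split of $G$.

The levels $r_j$ are distinct, so by Proposition 1 only $O(d_g)$ of these steps have $e_j\ge g$. By (2) they contribute $O(\Lambda(G))$. Finally, $t\le\Lambda(G)+\Lambda(G')$. □

## 4. Characteristic sets of optimal size

Describing a grammar can take about $kn\log n$ bits. A thick grammar needs fewer examples than that, because the length of one example nearly determines a rule.

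**Theorem 2.** *For each alphabet, the class of all simple deterministic grammars in 2-normal form has a system of characteristic sets in which $T(G)$ consists of $O(kn\log(d+1))$ strings, each of length $O(\tau d)$. Here $n,\tau,d$ are the parameters of $G$.*

**Proof:** We construct a predictor that goes through the nonempty strings, ordered by length and then lexicographically. It guesses each label before being told it. Let $T(G)$ be the set of its errors on $L(G)$. On the first string separating two languages it makes the same guess for both, so it errs for one of them. Thus $T$ is a system of characteristic sets.

*Advice.* The *first rule* of a nonterminal is the rule that starts the derivation of its least string. The advice for $G$ records:

- $n$, the index of $S$, and the first rules, which determine all norms;
- for each pair $(X,c)$, the rank of $X/c$ among the strings of at most two nonterminals with the same norm, or an arbitrary rank if there is no rule.

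By Lemma 4(b), the first rule of a regular symbol is determined by its letter. So the first item takes $O(n\log(2k)+d\log(n+1))$ bits. Since $1<d\le n+1$, we have $d\log(n+1)=O(n\log(d+1))$.

In a pair of symbols of total weight $s$, the heavier has weight in $[s/2,s)$, which leaves $O(d)$ choices. There are then $O(d)$ choices for the lighter. So a rank takes $O(\log(d+1))$ bits. The advice therefore has a prefix-free encoding of length $b=O(kn\log(d+1))$.

*Experts.* Each advice string defines an expert. It holds a set of rules, initially the first rules, and guesses according to the language they generate. Suppose the advice is that of the target $G$. We maintain that the expert holds only rules of $G$, and that these generate all positive strings seen so far.

An error is then a positive string $z=vcv'$, where the rules held give $S/v=X\delta$ and the rule for $(X,c)$ is missing. No positive string beginning with $vc$ has been seen, so $v'$ is the least string of $(X/c)\delta$. Hence $\|X/c\|=|v'|-\|\delta\|$, and the stored rank identifies the rule. The expert adds it. It now generates $z$, because $v'$ needs only first rules. This expert errs at most $kn$ times. An expert whose update is impossible guesses "no" from then on.

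*The predictor.* Give an expert with $b$ bits of advice the initial vote $2^{-b}$. Let $\mathcal C_s$ consist of the empty language and all $L(H)$ with $2\kappa\Lambda(H)<2^s$. By Theorem 1, distinct members of $\mathcal C_s$ differ on a string shorter than $2^s$.

On a string with length in $[2^s,2^{s+1})$, the predictor follows the member of $\mathcal C_s$ that agrees with all earlier labels, if there is one. There cannot be two. Otherwise it follows the weighted majority of the experts, and after an error it halves the votes of those that were wrong.

No error occurs once $2^s>2\kappa\Lambda(G)$, so all errors have length $O(\tau d)$. Following a member of $\mathcal C_s$ causes at most one error for each $s$, hence $O(n)$ in all. After $M$ majority errors the total vote is at most $(3/4)^M$, while the correct expert retains at least $2^{-b-kn}$. Thus $M=O(kn\log(d+1))$. □

**Theorem 3.** *Let $k\ge2$, $n\ge13$, $1\le\tau<2^n$ and $d=n+1-\log\tau$. Consider the simple deterministic grammars in 2-normal form with at most $n$ nonterminals and thickness at most $\tau$. Two of them are inequivalent but separated only by strings of length $\Omega(\tau d)$. Every system of characteristic sets for them has a set of size $\Omega(kn\,\tau d\log(d+1))$.*

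**Proof:** Put
$$m=\min(\lfloor\log(\tau+1)\rfloor,\,n-12),\qquad p=\lfloor(n-m)/6\rfloor,\qquad \ell=\lfloor\log(p+1)\rfloor .$$
Then $2^m=\Omega(\tau)$ and $m+p=\Omega(n)$. Since $n-m\ge\max(12,d-2)$, we also have $p-1=\Omega(d)$ and $\ell=\Omega(\log(d+1))$.

The nonterminals are $D_1,\dots,D_m$, the symbols $A_j,H_j,C^0_j,C^1_j$ for $1\le j\le p$, and $Y_y$ for each nonempty bit string $y$ of length at most $\ell$. There are at most $m+6p\le n$ of them. Write $B=D_m$, $A_{p+1}=B$ and $Y_\lambda=\lambda$. The start symbol is $A_1$.

Fix two letters $a,b$. Take the rules $D_{i+1}\to aD_iD_i$, and $X\to a$ for every nonterminal other than $D_2,\dots,D_m$. For $\beta\in\{0,1\}$ add
$$A_j\to bH_jA_{j+1},\qquad Y_{\beta y}\to bC^\beta_1Y_y,\qquad C^\beta_j\to bC^\beta_{j+1}B\ \ (j<p),\qquad C^1_p\to b .$$
The symbol $C^0_p$ has no rule for $b$.

Call the $D_i$ and $H_j$ *hosts*. An *address* is a triple $(H,c,j)$ with $H$ a host, $c\ne a$ a letter and $1\le j\le\ell$. There are $N=(m+p)(k-1)\ell$ addresses. For $x\in\{0,1\}^N$, complete the grammar $G_x$ with the rules
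$$H\to c\,Y_{x(H,c,1)\cdots x(H,c,\ell)}\,B .$$
In each $G_x$ we have $\|D_i\|=2^i-1$, and all other norms are 1. The thickness is therefore at most $\tau$.

In a derivation, each occurrence of $C^\beta_1$ comes from one address $i$, with $\beta=x_i$. Say that the derivation *probes* $i$ if it reads $b^p$ from such an occurrence. The derivations of a string in the various $G_x$ agree, apart from the indices $y$ and $\beta$, until a probe of a zero bit blocks one of them.

Let $\mathbf 1$ be the all-ones vector. For $z\in L(G_{\mathbf 1})$ let $I(z)$ be the set of addresses probed, and put $I(z)=\emptyset$ for other $z$. Then
$$L(G_x)=\{z\in L(G_{\mathbf 1}): x_i=1\text{ for all }i\in I(z)\}.$$
Every host is reachable without a probe, and every derivation can be finished with $a$ alone. So each singleton occurs as some $I(z)$, and the languages $L(G_x)$ are distinct.

Each probe applies $p-1$ rules of excess $2^m$, and different probes use different applications. Hence
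$$|z|\ge(p-1)2^m\,|I(z)| .$$
If $x$ and $x'$ differ only at $i$, every string $z$ separating $G_x$ and $G_{x'}$ has $i\in I(z)$. This proves the first claim.

For each of the $N2^{N-1}$ edges of the cube $\{0,1\}^N$, the characteristic set of one endpoint contains a separating string. Some $x$ therefore accounts for at least $N/2$ edges. For this $x$ we have $\sum_{z\in T(G_x)}|I(z)|\ge N/2$, so $T(G_x)$ has size at least $N(p-1)2^{m-1}$. □

**Corollary 1.** *For the class in Theorem 3, the worst-case length of a shortest separating string is $\Theta(\tau d)$. The least possible worst-case size of characteristic sets is $\Theta(kn\,\tau d\log(d+1))$. In particular:*

| Thickness bound | Separating string | Characteristic set |
|---|---|---|
| $\tau\le2^{n/2}$ | $\Theta(n\tau)$ | $\Theta(kn^2\tau\log n)$ |
| none | $\Theta(2^n)$ | $\Theta(kn2^n)$ |

**Proof:** A grammar in the class has thickness $\tau2^{-y}$ for some $y\ge0$, and its own parameter $d$ is at most $d+y$. The factor $2^{-y}$ absorbs this increase in Theorems 1 and 2. Theorem 3 gives the lower bounds. For the last row take $\tau=2^n-1$. □

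The dependence on thickness breaks down as soon as a second control state is allowed. Define the thickness of a pushdown automaton as that of its usual grammar, whose nonterminals are the useful triples $[p,X,q]$ (Harrison, 1978).

**Theorem 4.** *For each $n$ there are two inequivalent real-time deterministic pushdown automata over $\{a,b\}$, with two states, $n+4$ stack symbols and thickness at most 4, that are separated only by strings of length $2^{n+1}+1$. Hence neither these automata nor their grammars have characteristic sets polynomial in size and thickness.*

**Proof:** For $\beta\in\{0,1\}$, the automaton $\mathcal A_\beta$ starts in $(0,S)$ and accepts by empty stack. For $p\in\{0,1\}$ its moves are
$$(0,S)\xrightarrow{a}(\beta,E_nK),\qquad (p,E_i)\xrightarrow{a}(p,E_{i-1}E_{i-1})\ \ (i\ge1),\qquad (p,E_0)\xrightarrow{a}(p,\lambda),$$
$$(p,E_i)\xrightarrow{b}(p,J)\ \ (i\ge0),\qquad (p,J)\xrightarrow{a}(0,\lambda),\qquad (p,J)\xrightarrow{b}(1,\lambda),$$
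$$(0,K)\xrightarrow{a}(0,\lambda),\qquad (1,K)\xrightarrow{b}(0,\lambda).$$
Each $[p,E_i,q]$ generates $ba$ or $bb$, and $[0,S,0]$ generates $abaa$. The other useful triples generate one letter.

Once $J$ has been popped, the two automata are in the same configuration. An accepted string that avoids $J$ is $a^{2^{n+1}}$ followed by one letter, which is $a$ for $\mathcal A_0$ and $b$ for $\mathcal A_1$. □

## 5. Conclusion

Over two or more letters, de la Higuera's lower bound for simple deterministic grammars in 2-normal form can be raised by a factor of order $kn$. His necessary condition can give no more than that, and the length of the longest example can be raised only by a constant factor. Size and thickness determine the worst-case amount of data for these grammars up to a constant factor, but give no polynomial bound once there are two control states. We have not shown that a polynomial-time learner can attain the bound of Theorem 2, and we leave that question open.

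## Appendix

We prove Proposition 1. Fix $g$ and write *plain* for $g$-plain. Unless they denote primes, all symbols belong to $G$. For $X=X_i$ write $X^-=X_{i-1}$. Distinct plain symbols have weights in ratio at least 2.

We use three standard facts about words and free groups (Lyndon & Schupp, 1977). Conjugate positive words are cyclic shifts of each other. The elements commuting with a nonempty positive word are the powers of its primitive root. The cyclic shifts of a primitive word are distinct.

A *short sum* over a set of integers is a sum of at most four of its elements, with signs and repetitions allowed.

**Lemma 6.** (a) *The absolute values of the nonzero short sums over a set of $\sigma\ge1$ integers meet $O(\sigma)$ intervals $[2^j,2^{j+1})$.*

(b) *A nonzero short sum $\delta$ of plain weights has a term $\pm u$ with $u/2\le|\delta|\le256u$.*

**Proof:** (a) If $2m$ intervals are met, we can choose $m$ positive short sums, each more than twice the one before. Their $2^m$ subset sums are distinct, and each is a signed sum of at most $4m$ elements. Hence
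$$2^m\le\binom{4m+2\sigma}{2\sigma}\le\bigl(3(2m/\sigma+1)\bigr)^{2\sigma},$$
which bounds $m/\sigma$.

(b) Sort the terms by decreasing size, and cut the list wherever the ratio of neighbours exceeds 4. By Lemma 4(a), the ratio at a cut is at least 8, and the other ratios are 1, 2 or 4. Let $u$ be the least weight in the first group with nonzero sum. That sum is a nonzero multiple of $u$, its terms are at most $64u$, and the later terms total at most $3u/8$ in absolute value. □

Let $W_0$ be the set of symbols that are not plain, including $\lambda$. Obtain $W_{j+1}$ from $W_j$ by adding every plain $X$ such that $w(X)/2\le|\delta|\le256w(X)$ for some short sum $\delta$ of weights from $W_j$. Put $W=W_3$. By Lemmas 4 and 6(a), $|W|=O(d_g)$.

**Lemma 7.** *Let $X\ne Y$ lie outside $W$, with $e(X,c)=e(Y,c)\ge g$. Let $X^\circ$ and $Y^\circ$ be the lighter symbols of the padded pairs $X/c$ and $Y/c$. Then one of the following holds:*

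(i) *$X^\circ=X$ and $Y^\circ=Y$;*

(ii) *$X^\circ=Y=X^-$ and $Y^\circ\in W$;*

(iii) *case (ii) with $X$ and $Y$ exchanged.*

**Proof:** The heavier symbols $Z,Z'$ have weight at least $g/2$, so they lie in $W_0$. We have
$$w(Z)+w(X^\circ)-w(X)-w(Z')-w(Y^\circ)+w(Y)=0 .$$
Choose $j\in\{0,1,2\}$ such that neither $X^\circ$ nor $Y^\circ$ lies in $W_{j+1}\setminus W_j$. The terms outside $W_{j+1}$, at most four in number, add up to a short sum over the weights of $W_j$. By Lemma 6(b) and the definition of $W_{j+1}$, they add up to zero.

Since $w(X)\ne w(Y)$, at least one of $X^\circ,Y^\circ$ is outside $W_{j+1}$. If both are, then $w(X^\circ)+w(Y)=w(Y^\circ)+w(X)$. The largest weight must occur on both sides, and cancelling it gives (i). If only $X^\circ$ is, then $w(X^\circ)+w(Y)=w(X)$. Both summands equal $w(X)/2$, which gives (ii). The last case is symmetric. □

Call a pair $(X,Y)$ outside $W$ *skew* if $X\sim_{4t+1}Y$ and (ii) holds for some letter of excess at least $g$.

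**Lemma 8.** *There are at most $2|W|$ skew pairs.*

**Proof:** Work at level $l=2t+1$. Let $(X,Y)$ be skew, with letter $c$. By Lemmas 2 and 7, the only symbol outside $W\cup\{X\}$ that is $\sim_l$-related to $X$ is $Y=X^-$. Distinct skew pairs therefore have distinct first primes $P$ in $M_l$.

Write $X=P\gamma$ and $Y=P\delta$ in $M_l$, and choose a letter $a$ with $e(P,a)=0$. By (1) and Lemma 4(b),
$$YY=(P/a)\gamma,\qquad Y^-Y^-=(P/a)\delta .$$
If $P/a\ne\lambda$, then $Y^-\sim_lY\sim_lX$, so $Y^-\in W$. This happens for at most $|W|$ pairs.

Otherwise $X=PYY$. By Lemma 2, $\theta_c(X)=\theta_c(Y)$ in $F_l$. In the abelianisation of $F_l$, with $Z,Z'$ as in Lemma 7, this reads $Z+Y-X=Z'+Y^\circ-Y$. Hence
$$P=X-2Y=Z-Z'-Y^\circ$$
lies in the span of $W$. Distinct primes are linearly independent, so this also happens for at most $|W|$ pairs. □

**Lemma 9.** *Let $w(Z)\ge g$ and let $X$ be plain. Suppose $Z=\rho^m$ in $M_q$, with $\rho$ primitive and $\|\rho\|\le\|X\|$. Then $\|\rho\|=1$, and $X$ is a power of $\rho$.*

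**Proof:** Let $u$ have cost 0 from $Z$. Reading $u$ from $\rho^m$ erases some primes and possibly part of one more. So by (1), $Z/u=\mu\nu$ in $M_q$, where $\nu$ is a suffix of $\rho^m$ and $\|\mu\|<\|\rho\|$.

Let $X=X_i$ and $D\in\{X_{i+1},X_{i+2}\}$. As $w(Z)>8w(X)$, Lemma 4(b) and (c) let us choose $u$ so that $Z/u$ begins with $DD$. Since $\|D\|>2\|\rho\|$, we have $D=\mu D'$ with $\|D'\|>\|\rho\|$, and $D'\mu D'$ is a prefix of $\nu$.

The word $D'$ begins with a cyclic shift of $\rho$. By primitivity, its two occurrences are a multiple of $|\rho|$ positions apart. Hence $\|\rho\|$ divides $\|D'\mu\|=\|D\|$. As $\|X_{i+2}\|=2\|X_{i+1}\|+1$, we get $\|\rho\|=1$.

Now $\mu$ is always empty. Choosing $u$ so that $Z/u$ begins with $X$ proves the last claim. □

Say that $Z$ is *flat at level $q$* if it is a power of a prime of norm 1 in $M_q$. It is then flat at all lower levels. Call a plain $X$ *rotating* if there are a level $q$, symbols $Z,Z'$ of weight at least $g$, and $u\in F_q$ such that
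$$Z\text{ is not flat at level }q,\qquad uZu^{-1}=Z',\qquad w(X)/2\le\|u\|\le\|X\| .$$

**Lemma 10.** *There are $O(d_g)$ rotating symbols.*

**Proof:** Consider the $O(d_g)$ symbols $Z$ of weight at least $g$ that fail to be flat at some level, and let $q(Z)$ be the least such level. Put $Z,Z'$ in the same class if $q(Z)=q(Z')$ and they are conjugate at that level.

In each class choose $Z_0$, and let $\pi$ be the norm of its primitive root at that level. By Lemma 9, $\pi>\|X\|$ for every plain $X$. Write each member as $Z=v_ZZ_0v_Z^{-1}$. Multiplying $v_Z$ by a power of the root, we may assume $0\le\|v_Z\|<\pi$.

Let $q,Z,Z',u$ witness that $X$ is rotating. At every level up to $q$, the words $Z$ and $Z'$ are cyclic shifts of each other. So they belong to the same class. At level $q(Z)$ the element $v_{Z'}^{-1}uv_Z$ commutes with $Z_0$, so $\pi$ divides its norm. Since $0<\|u\|<\pi$, the number $\|u\|$ equals $\|v_{Z'}\|-\|v_Z\|$ or $\|v_{Z'}\|-\|v_Z\|+\pi$.

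Thus $\|u\|$ is a short sum over a fixed set of $O(d_g)$ integers. It is within a factor 2 of $w(X)$, so Lemma 6(a) applies. □

**Proof of Proposition 1:** Let $E$ consist of the nonterminals in $W$, the members of skew pairs and the rotating symbols. Then $|E|=O(d_g)$.

Take a split $(r,e)$ with $e\ge g$ and letter $c$. Let $K$ be the $\sim_r$-class, within $V$, of its two nonterminals. By Lemma 2, all members of $K$ have excess $e$ at $c$, and have the same value of $\theta_c$ in $F_q$, where $q=r-e$.

Divide $K$ into blocks according to the value of $\theta_c$ in $F_{q+1}$. There are at least two blocks. By Lemma 2, members of different blocks are not $\sim_{r+1}$-related.

*Case 1: two members of $E$ lie in different blocks.* The partition of $E$ is properly refined between levels $r$ and $r+1$. This happens for at most $|E|$ values of $r$.

*Case 2: two symbols $X,Y\notin E$ lie in different blocks.* They do not form a skew pair, so Lemma 7(i) holds. Hence
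$$\theta_c(X)=AZA^{-1},\qquad\theta_c(Y)=BZ'B^{-1},$$
with $A\in\{\lambda,X\}$, $B\in\{\lambda,Y\}$ and $w(Z)=w(Z')=e$.

If $A=B=\lambda$, then $Z\equiv_qZ'$ and $Z\not\equiv_{q+1}Z'$.

Otherwise we may assume $\|A\|>\|B\|$, so that $A=X$. The element $u=B^{-1}A$ satisfies $uZu^{-1}=Z'$ in $F_q$, and $w(X)/2\le\|u\|\le\|X\|$. Since $X$ is not rotating, $Z$ is flat at level $q$, and so $Z\equiv_qZ'$. Suppose that $Z$ were flat at level $q+1$ and $Z\equiv_{q+1}Z'$. By Lemma 9, $X,Y,Z,Z'$ would all be powers of one prime there, and $X,Y$ would lie in the same block.

So in Case 2, either $q$ is the last level at which some member of $W_0$ is flat, or the partition of $W_0$ by congruence is properly refined between levels $q$ and $q+1$. This leaves at most $2|W_0|$ values of $q=r-e$.

*Case 3: neither case holds.* The blocks are then exactly $K\cap E$ and $K\setminus E$. Some member of $E$ is related to a member of $V\setminus E$ at level $r$, and to none at level $r+1$. This happens at most once for each member of $E$.

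In all, $r$ or $r-e$ lies in a set of at most $2|E|+2|W_0|=O(d_g)$ integers. □
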